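\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\xh}{\widehat{x}}
\newcommand{\Bh}{\widehat{B}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\gR}{g^{\mathrm{R}}}
\newcommand{\retune}{\texttt{ReTune}}

\title{An inversion-free proof of the gradient bound\\ for restarted contractive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters of a contractive scheme can be learned by restarting it several times and differentiating the last pass only. Davy, Brice\~no-Arias, and Pustelnik bounded the distance between the resulting step and the Deep Equilibrium (DEQ) gradient. Their proof, like the shorter argument of Bolte, Pauwels, and Vaiter, estimates the inverse matrix produced by implicit differentiation. We show that this matrix is not needed. First, the leading term of the bound is the contraction inequality itself, taken to first order in the parameter. Second, the full theorem follows in a few lines, with a smaller leading term. The proof also covers non-smooth schemes for which the DEQ formula does not give the true gradient. Third, a scalar example attains all the terms of the bound simultaneously, and shows that one constant in the original statement has to absorb the inverse of the contraction factor.
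\end{abstract}

\section{Introduction}
Many estimators in imaging are fixed points of an iterative scheme with tunable parameters. Learning these parameters calls for the derivative of the fixed point, which is expensive and is often replaced by the derivative of the last few iterations. This note is about the error caused by that replacement.

\medskip
\noindent\textbf{Bilevel formulation --} Let $\Phi_K\colon\RR^n\times\Theta\to\RR^n$, with $\Theta\subset\RR^d$, be a block of $K$ iterations of an algorithm for a parametric inner problem. Given a loss $\Lo\colon\RR^n\to\RR$, the learning task is
\begin{equation}\label{eq:bilevel}
\underset{\theta\in\Theta}{\text{minimize}}\ \ \Lo(\xh_\theta)\qquad\text{with}\qquad \xh_\theta=\Phi_K(\xh_\theta,\theta).
\end{equation}
The \retune\ algorithm \cite{DBP} applies the block $T$ times and backpropagates through the last application. The main result of that paper \cite[Theorem~2]{DBP} compares the step $\gR(\theta)$ obtained in this way with the hypergradient $g(\theta)$. If the block is a $\delta_K$-contraction, the error is at most a bias proportional to $\delta_K/(1-\delta_K)$, plus terms that decay geometrically with $T$.

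\medskip
\noindent\textbf{State-of-the-art --} The DEQ framework \cite{BKK} expresses $g(\theta)$ through $(\Id-H)^{-1}$, where $H$ is the Jacobian of $\Phi_K$ in $x$ at equilibrium. Jacobian-Free Backpropagation (JFB) \cite{JFB} drops this factor, and the related truncated backpropagation is analyzed in \cite{Shaban}. The proof in \cite{DBP} expands the inverse in a Neumann series, deduces a bound between the DEQ and JFB steps, and then compares the JFB and \retune\ steps.

The closest work, and the shortest earlier argument we know, is due to Bolte, Pauwels, and Vaiter \cite[Lemma~2, Corollaries~1 and~4]{BPV}. They obtain a three-term bound of the same form for $\mathcal{C}^1$ maps with global constants. They avoid the series, but not the inverse: they differentiate the fixed-point equation, prove that $\Id-H$ is invertible, bound the norm of its inverse, and apply the identity $(\Id-H)^{-1}-\Id=H(\Id-H)^{-1}$.

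Several ideas used below are known. Treating the linear system of implicit differentiation as a contractive fixed-point equation is standard \cite{Christianson,Grazzi}. For smooth maps, the truncation error is expressed in terms of the true derivative in \cite{MKO,Huang}. Comparing the fixed points of two nearby contractions is the classical proof of their continuous dependence on a parameter (see e.g. \cite[Section~7]{ABD}). Finally, we split the error into the same three terms as \cite{BPV,DBP}.

\medskip
\noindent\textbf{Contributions and organization of the paper --} Two of these three terms are bounded directly by the hypotheses, so the substance of the theorem lies in the bias. Our simplification is to differentiate the contraction \emph{inequality} instead of the fixed-point \emph{equation}. The bias of the true gradient is then obtained from one difference quotient, with none of the four steps listed above and with no derivative of $\Phi_K$ in $x$. We are not aware of an earlier derivation of the JFB bias along these lines. When $g(\theta)$ is instead defined by the DEQ equation, the same inequality is read off that equation without solving it. This second case is a shortening of the known algebra.

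Section~\ref{sec:basics} sets the notation and the assumptions. Section~\ref{sec:proof} contains the proof, which relies on no result of the works above. Section~\ref{sec:examples} examines the constants and the hypotheses on two examples.

\section{Basics of restarted schemes and learning}\label{sec:basics}

\subsection{From contractive operators to restarted schemes}
We write $\|\cdot\|$ for the Euclidean norm and for the spectral norm. The first hypothesis is \cite[Assumption~1]{DBP}.

\begin{assumption}\label{ass:1}
For every $\eta\in\Theta$, the operator $\Phi_K(\cdot,\eta)$ has a Lipschitz constant $\delta_K(\eta)<1$, and $\xh_\eta$ is its fixed point.
\end{assumption}

\noindent It yields the contraction inequality
\begin{equation}\label{eq:contraction}
(\forall \eta\in\Theta)(\forall x\in\RR^n)\qquad \|\Phi_K(x,\eta)-\xh_\eta\|\le\delta_K(\eta)\,\|x-\xh_\eta\|.
\end{equation}
From now on, $\theta\in\Theta$ and $x_0\in\RR^n$ are fixed, and $\delta_K:=\delta_K(\theta)$. The restarted iterates are $x_{Kt}=\Phi_K(x_{K(t-1)},\theta)$. Applying \eqref{eq:contraction} $t$ times gives
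\begin{equation}\label{eq:rate}
(\forall t\in\mathbb{N})\qquad\|x_{Kt}-\xh_\theta\|\le r_t:=\delta_K^{\,t}\,\|x_0-\xh_\theta\|.
\end{equation}

\subsection{From exact to practical hypergradients}
\noindent\textbf{Generalized Jacobians --} As in \cite{DBP}, the generalized Jacobian $\partial F(x)$ of a locally Lipschitz map is the convex hull of the limits of classical Jacobians at points tending to $x$ \cite{Clarke}. If $F$ is $\omega$-Lipschitz, its elements have norm at most $\omega$, since this holds for classical Jacobians and is preserved by limits and convex combinations.

For every $x$, select any matrix $B(x)\in\partial_\theta\Phi_K(x,\cdot)(\theta)$, and set $\Bh:=B(\xh_\theta)$. In \cite{DBP}, the norm of a set of matrices is the supremum of the norms of its elements. It is therefore enough to work with an arbitrary selection, for which \cite[Assumption~2]{DBP} reads as follows.

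\begin{assumption}\label{ass:2}
There exist $\rho>0$ and $L_\theta>0$ such that $\|B(x)-\Bh\|\le L_\theta\|x-\xh_\theta\|$ whenever $\|x-\xh_\theta\|\le\rho$.
\end{assumption}

\noindent\textbf{Gradient steps --} Set $p:=\nabla\Lo(\xh_\theta)$, $p_T:=\nabla\Lo(x_{KT})$, and $B_T:=B(x_{K(T-1)})$. The exact step and the \retune\ step are
\begin{equation}\label{eq:steps}
g(\theta)=p^\top D\qquad\text{and}\qquad \gR(\theta)=p_T^\top B_T,
\end{equation}
where $D\in\RR^{n\times d}$ stands for $\partial_\theta\xh_\theta$. Throughout, $D$ may be understood in either of the following senses.
\begin{itemize}
\item[(a)] \emph{True derivative.} The maps $\eta\mapsto\xh_\eta$ and $\eta\mapsto\Phi_K(\xh_\theta,\eta)$ are differentiable at $\theta\in\operatorname{int}\Theta$, with Jacobians $D$ and $\Bh$, and $\limsup_{\eta\to\theta}\delta_K(\eta)\le\delta_K$.
\item[(b)] \emph{DEQ formula.} We have $D=HD+\Bh$ for some $H\in\partial_x\Phi_K(\cdot,\theta)(\xh_\theta)$.
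\end{itemize}
Case (b) is the setting of \cite{DBP}, with nothing added: it is equation (16) there, whose solution gives the gradient (20) used in the original proof. Case (a) includes the uniform $\mathcal{C}^1$ contractions of \cite{BPV}, and also schemes for which the true derivative does not satisfy (b).

\section{Proposed inversion-free proof}\label{sec:proof}

\subsection{Error at equilibrium}
Move the parameter slightly and apply one block, starting from the old equilibrium. To first order, $D$ describes how the equilibrium moves and $\Bh$ describes how the iterate moves. By contraction, the remaining gap is at most $\delta_K$ times the displacement of the equilibrium.

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{ass:1},
\begin{equation}\label{eq:bias}
\|D-\Bh\|\le\delta_K\|D\|\le\frac{\delta_K}{1-\delta_K}\|\Bh\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $h\in\RR^d$. In case (a), inequality \eqref{eq:contraction} with $x=\xh_\theta$ and $\eta=\theta+sh$ is
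\[
\|\Phi_K(\xh_\theta,\theta+sh)-\xh_{\theta+sh}\|\le\delta_K(\theta+sh)\,\|\xh_\theta-\xh_{\theta+sh}\|.
\]
Both vectors vanish at $s=0$. Dividing by $s$ and letting $s\downarrow0$ gives $\|\Bh h-Dh\|\le\delta_K\|Dh\|$. In case (b), the same holds because $D-\Bh=HD$ and $\|H\|\le\delta_K$. This proves the first inequality. It implies $\|D\|\le\|\Bh\|+\delta_K\|D\|$, which gives the second.
\end{proof}

\subsection{Approximation error}
When $\Lo$ is twice differentiable, the definition of the Hessian says that
\begin{equation}\label{eq:eps}
\varepsilon(r):=\max_{\|u\|\le r}\|\nabla\Lo(\xh_\theta+u)-p-\nabla^2\Lo(\xh_\theta)u\|=o(r)\qquad\text{as } r\downarrow0.
\end{equation}

\begin{theorem}\label{th:main}
Let $\Lo$ be twice differentiable and let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For every $T\ge1$ such that $\|x_{K(T-1)}-\xh_\theta\|\le\rho$, and hence for every large $T$,
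\begin{align}
\|g(\theta)-\gR(\theta)\|\le{}&\frac{\delta_K}{1-\delta_K}\,\|p\|\,\|\Bh\|
+\delta_K^{T-1}L_\theta\,\|x_0-\xh_\theta\|\,\|p\|\nonumber\\
&+\Big(\delta_K^{T}\,\|x_0-\xh_\theta\|\,\|\nabla^2\Lo(\xh_\theta)\|+\varepsilon\big(\delta_K^T\|x_0-\xh_\theta\|\big)\Big)\|B_T\|.\label{eq:main}
\end{align}
The first term can be lowered to $\delta_K\|p\|\,\|D\|$.
\end{theorem}

\begin{proof}
By \eqref{eq:steps},
\[
g(\theta)-\gR(\theta)=p^\top(D-\Bh)+p^\top(\Bh-B_T)+(p-p_T)^\top B_T.
\]
Lemma~\ref{lem:bias} bounds $\|D-\Bh\|$. In view of \eqref{eq:rate}, Assumption~\ref{ass:2} gives $\|\Bh-B_T\|\le L_\theta r_{T-1}$, and \eqref{eq:eps} gives $\|p-p_T\|\le\|\nabla^2\Lo(\xh_\theta)\|r_T+\varepsilon(r_T)$. The triangle inequality concludes.
\end{proof}

This completes the proof. The only difference with the bound printed in \cite[Theorem~2]{DBP} is that the latter has $\delta_K^{T}L_\theta$ in its second term. Its proof, which also takes $T$ large, applies Assumption~\ref{ass:2} at $x_{KT}$, whereas $B_T$ is evaluated at $x_{K(T-1)}$. (The index in \cite[Corollary~4]{BPV} agrees with ours.) Since the assumption only asks that some constant exist, the printed form follows by renaming that constant. Section~\ref{sec:sharp} shows that this renaming cannot be avoided.

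\begin{corollary}[Theorem~2 of \cite{DBP}]\label{cor:printed}
Let $\Lo$ be twice differentiable and let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. There is a constant $L'_\theta$, valid in Assumption~\ref{ass:2} and independent of $x_0$, such that \eqref{eq:main} holds for every large $T$ with $\delta_K^TL'_\theta$ in place of $\delta_K^{T-1}L_\theta$. If $\delta_K>0$ and $L'_\theta$ may depend on $x_0$, this holds for every $T\ge1$.
\end{corollary}

\begin{proof}
If $\delta_K=0$, take $L'_\theta=L_\theta$ and $T\ge2$. Otherwise, take $L'_\theta=L_\theta/\delta_K\ge L_\theta$. For the last claim, only finitely many iterates lie at distance more than $\rho$ from $\xh_\theta$. We may thus first increase $L_\theta$ so that the inequality in Assumption~\ref{ass:2} holds at every iterate, which was the only purpose of the restriction on $T$.
\end{proof}

For the mean-square error $\Lo=\frac12\|\cdot-\overline{x}\|^2$, we have $p=\xh_\theta-\overline{x}$, $\nabla^2\Lo=\Id$, and $\varepsilon\equiv0$. This gives \cite[Corollary~1]{DBP}, with the same constant $L'_\theta$.

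\begin{remark}
The bound extends to points where $\eta\mapsto\xh_\eta$ is not differentiable. Suppose that, near $\theta\in\operatorname{int}\Theta$, this map is Lipschitz, $\Phi_K(\xh_\eta,\cdot)$ has a classical Jacobian $\Bh_\eta$ at $\eta$, and both $\Bh_\eta$ and $\delta_K(\eta)$ are continuous in $\eta$. Take $\Bh=\Bh_\theta$. Case (a) of Lemma~\ref{lem:bias} applies at the nearby points of differentiability. Hence all limits of Jacobians at these points lie in the closed ball of center $\Bh$ and radius $\delta_K\|\Bh\|/(1-\delta_K)$. Since this ball is convex, \eqref{eq:main} holds for every $D$ in the generalized Jacobian of $\eta\mapsto\xh_\eta$ at $\theta$.
\end{remark}

\section{Examples}\label{sec:examples}
In both examples, $n=d=K=1$, $\theta=0$, and $\delta\in\left]0,1\right[$ is arbitrary.

\subsection{Sharpness of the bound}\label{sec:sharp}
\noindent\textbf{Energy and iterations --} For $\eta\in\Theta=\left]-\delta,1-\delta\right[$, a unit gradient step on the strongly convex energy $E_\eta(x)=\frac12(1-\delta-\eta)x^2-\eta x$ is
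\[
\Phi_1(x,\eta)=(\delta+\eta)x+\eta,\qquad\text{with}\qquad\xh_\eta=\frac{\eta}{1-\delta-\eta}.
\]
We choose $\Lo(x)=\frac12(x+1)^2$ and $x_0=-1$.

\medskip
\noindent\textbf{Validity of the assumptions --} Assumption~\ref{ass:1} holds with $\delta_1(\eta)=\delta+\eta$. Since $B(x)=1+x$, Assumption~\ref{ass:2} holds with $L_\theta=1$ and any $\rho$. Both (a) and (b) give $D=1/(1-\delta)$.

\medskip
\noindent\textbf{Results --} We have $x_t=-\delta^t$, $p=\Bh=1$, $p_T=1-\delta^T$, and $B_T=1-\delta^{T-1}$. Therefore
\[
g(0)-\gR(0)=\frac{1}{1-\delta}-(1-\delta^T)(1-\delta^{T-1})=\frac{\delta}{1-\delta}+\delta^{T-1}+\delta^TB_T,
\]
and \eqref{eq:main} is an equality for every $T\ge1$. Replacing $\delta^{T-1}$ by $\delta^TL'_\theta$ with $L'_\theta<1/\delta$ leaves a deficit $(1/\delta-L'_\theta)\delta^T$, which is not $o(\delta^T)$. Thus the printed bound of \cite{DBP} fails for the smallest constant allowed by Assumption~\ref{ass:2}, and the choice $L'_\theta=L_\theta/\delta_K$ is optimal.

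\subsection{A scheme outside the DEQ framework}
Implicit differentiation with generalized Jacobians is known to be delicate \cite{BLPS}. The following example shows that it can fail under Assumptions~\ref{ass:1} and~\ref{ass:2}.

\medskip
\noindent\textbf{Iterations --} Let $\Theta=\RR$, $\Lo(x)=x$, and
\[
\Phi_1(x,\eta)=\Big(1-\frac{\delta}{2}\Big)\eta+\delta\,\frac{x\eta^2}{x^2+\eta^2},\qquad\Phi_1(0,0)=0.
\]

\noindent\textbf{Validity of the assumptions --} We have $\Phi_1(\cdot,0)\equiv0$ and, for $\eta\ne0$,
\[
|\partial_x\Phi_1(x,\eta)|=\delta\,\frac{\eta^2\,|\eta^2-x^2|}{(x^2+\eta^2)^2}\le\delta.
\]
Hence Assumption~\ref{ass:1} holds with $\delta_1\equiv\delta$ and $\xh_\eta=\eta$. Assumption~\ref{ass:2} holds at $\theta=0$ because $B(x)\equiv1-\delta/2$, and at every other parameter by smoothness.

\medskip
\noindent\textbf{Results --} The true hypergradient at $0$ equals $1$. Since $H=0$, the DEQ formula returns the wrong value $1-\delta/2$, so a proof based on this formula says nothing about the true error, which is $\delta/2$ for every $T$. Case (a) of Theorem~\ref{th:main} does bound it.

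Assumption~\ref{ass:1} would also allow us to take $\delta_1(0)$ arbitrarily small, while keeping $\delta_1(\eta)=\delta$ elsewhere. The right-hand side of \eqref{eq:main} would then fall below $\delta/2$ for large $T$. Consequently, when the DEQ formula is not assumed, the semicontinuity condition in (a) cannot be dropped.

\section{Conclusion}
The error bound for \retune\ comes from the contraction inequality \eqref{eq:contraction}. Iterating it controls the effect of the restarts, and differentiating it controls the Jacobian-free bias. No series, inverse estimate, or resolvent identity is involved. The argument also clarifies the role of depth: in case (a), $D$ and $p$ do not depend on $K$, so the bias bound $\delta_K\|p\|\,\|D\|$ tends to $0$ with $\delta_K$ without any separate control of $\partial_\theta\Phi_K$.

\medskip
\noindent\textbf{Future work.} Lemma~\ref{lem:bias} does not use Assumption~\ref{ass:2}, which serves only to compare $B_T$ with $\Bh$. This comparison is the step to revisit for thresholding schemes whose equilibrium lies at a kink.

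\begin{thebibliography}{99}
\bibitem{ABD} S.~Arora, H.~Browne, and D.~Daners. An alternative approach to Fr\'echet derivatives. arXiv:1910.11531, 2019.

\bibitem{BKK} S.~Bai, J.~Z. Kolter, and V.~Koltun. Deep equilibrium models. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{BLPS} J.~Bolte, T.~Le, E.~Pauwels, and A.~Silveti-Falls. Nonsmooth implicit differentiation for machine-learning and optimization. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{BPV} J.~Bolte, E.~Pauwels, and S.~Vaiter. One-step differentiation of iterative algorithms. In \emph{Advances in Neural Information Processing Systems}, 2023. Numbering as in arXiv:2305.13768.

\bibitem{Christianson} B.~Christianson. Reverse accumulation and attractive fixed points. \emph{Optimization Methods and Software}, 3(4):311--326, 1994.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

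\bibitem{DBP} L.~Davy, L.~M. Brice\~no-Arias, and N.~Pustelnik. Restarted contractive operators to learn at equilibrium. arXiv:2506.13239, June 2025.

\bibitem{JFB} S.~Wu Fung, H.~Heaton, Q.~Li, D.~McKenzie, S.~Osher, and W.~Yin. JFB: Jacobian-free backpropagation for implicit networks. In \emph{AAAI Conference on Artificial Intelligence}, 2022.

\bibitem{Grazzi} R.~Grazzi, L.~Franceschi, M.~Pontil, and S.~Salzo. On the iteration complexity of hypergradient computation. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{Huang} B.~Huang, C.~Shi, J.~Chen, S.~Wen, Z.~Liu, E.~Xing, and X.~Ma. Towards looped models done right, Part~II: Rethinking at fixed points. arXiv:2610.06833, 2026.

\bibitem{MKO} S.~Mehmood, F.~Knoll, and P.~Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

\bibitem{Shaban} A.~Shaban, C.-A. Cheng, N.~Hatch, and B.~Boots. Truncated back-propagation for bilevel optimization. In \emph{International Conference on Artificial Intelligence and Statistics}, 2019.
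\end{thebibliography}

\end{document}
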